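# A Sharp Threshold for Robust Completion of Incoherent Low-Rank Tensors by the Sum of Nuclear Norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when minimizing the sum of the nuclear norms of the unfoldings (SNN) recovers a tensor exactly from randomly sampled, partly corrupted entries. We consider cubic tensors of order $K\ge3$ and side $n$, with rank times incoherence at most $n^c$ in every mode, for a small $c=c(K)>0$. Entries are observed independently with probability $p$ and then corrupted independently with probability $\gamma$. For every such tensor, and for nondegenerate model parameters, recovery has a sharp threshold in $np(1-\gamma)^2$. The threshold is the squared distance, in an explicit gauge, from the origin to the subdifferential of the objective. Without corruptions, $(1+o(1))\mu rn^{K-1}$ entries suffice for rank $r$ and incoherence $\mu$, and the constant one is best possible. For random Tucker tensors, SNN beats the nuclear norm of any single unfolding by a factor of order at least $\log n$ at fixed rank, and by a factor of at least $2-o(1)$ when $\log n\ll r\le n^c/3$. This answers a question of Huang, Mu, Goldfarb and Wright.

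**Keywords:** robust low-rank tensor completion, sum of nuclear norms, phase transition, tensor robust principal component analysis, incoherence.

**Mathematics Subject Classification:** 15A69, 90C25, 60B20

## 1 Introduction

The sum of nuclear norms was proposed in [15] as a convex surrogate for the Tucker rank. It has become a standard model for tensors with missing or grossly corrupted entries [8, 10]. Its obvious competitor is the *Singleton* model, which treats one unfolding as a matrix and ignores the others.

Huang, Mu, Goldfarb and Wright [13] gave the first exact recovery guarantee for SNN from sampled and corrupted entries. They require a sampling rate of order $K^2\mu r\log^2 n/n$, a small corruption rate, and a *mutual incoherence* bound on the entries of one subgradient. Their proof uses the dual variable of a single mode, so it cannot improve on Singleton. Lower bounds of order $rn^{K-1}$ [16, 17] also suggest that there is little to gain by adding norms. Yet in their experiments SNN was clearly better when all ranks were small, and it became worse as two of the ranks grew. They asked for a sharper bound that explains the advantage.

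We answer this by computing the threshold itself, for tensors whose rank times incoherence is at most $n^c$ in every mode. We make three contributions.

1. We prove a sharp threshold for each such tensor (Theorem 2.2). It is the value of a deterministic convex program, and the transition has relative width at most $n^{-c}$. No assumption is made on condition numbers or on mutual incoherence. The theorem covers completion, independent corruptions with random or fixed signs, and a strongly convex term.

2. We explain the advantage over Singleton. At bounded rank and incoherence, SNN succeeds with a bounded number of samples per fiber, so that a constant fraction of the fibers is never seen. Singleton needs order $\log n$ samples per fiber (Corollaries 2.3 and 2.4).

3. We evaluate the threshold on examples. It is not invariant under rotations of the tensor, so an analysis of Gaussian measurements cannot predict it. With corruptions, it identifies the exact quantity for which mutual incoherence is an upper bound (Corollary 2.5).

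### 1.1 Preliminary: Known Recovery Thresholds

- **[Gaussian measurements]** Sharp transitions for convex recovery are well understood in this setting [1, 7]. For SNN, Tomioka et al. [19] proved upper bounds in terms of the normalized rank $(K^{-1}\sum_i\sqrt{r_i/n})^2$. They observed that it also tracks the completion threshold in simulations. Lower bounds appear in [16, 17].

- **[Sampled matrices]** Sufficient conditions for completion and robust PCA are given in [3, 4, 6, 11, 14], and for corruption rates close to one in [9]. Recent work shows that $O(\mu r\log n)$ samples per column suffice for completion, which is the optimal order [12, 23]. Precise transitions have been studied for missing blocks [5].

- **[Sampled tensors]** Other methods use fewer entries than SNN, about $n^{3/2}$ when $K=3$ [2, 22]. Our subject is the exact behavior of SNN. To our knowledge, no sharp threshold for it under entry sampling has been published.

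We borrow least-squares correction of certificates from [4], the use of row norms to control sampling noise from [6], and the description of the dual of a sum of norms by splittings from [18].

### 1.2 Notation and Tensor Basics

Tensors lie in $\mathbb R^{n\times\cdots\times n}$ and have order $K\ge3$. We put $N=n^K$. The columns of the unfolding $M_{(i)}$ are the mode-$i$ *fibers*, and its rows $M_{i,a}$ are the mode-$i$ *slices*. The operator $\mathcal P_S$ sets the entries outside $S$ to zero. Scalar functions and the product $\circ$ act entrywise. The norm $\|\cdot\|$ is the spectral norm, or the Euclidean norm for vectors.

The target $X_0\ne0$ has compact singular value decompositions $(X_0)_{(i)}=U_i\Sigma_iV_i^\top$ of ranks $r_i$. Put
$$\nu_i=n\max_a\|U_i^\top e_a\|^2,\qquad \nu=\max_i\nu_i .$$
In the usual notation, $\nu_i=\mu_ir_i\ge r_i$. Let $\mathcal T_i$ be the tensor whose mode-$i$ unfolding is $U_iV_i^\top$.

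### 1.3 Organization of the Paper

Section 2 defines the model and the threshold and states the results. Section 3 contains the proofs. Section 4 discusses their limits.

## 2 Robust Low-Rank Tensor Completion

- **[Observations]** Each index $s$ belongs to the observed set $\Omega$ with probability $p$. An observed entry is corrupted with probability $\gamma<1$, and the sign of its corruption has mean $m_s\in[-1,1]$. Different entries are independent. The case $m=0$ gives symmetric signs, and $m_s=\pm1$ gives fixed signs. The nonzero magnitudes are arbitrary. We write $E_0$ for the corruption, $\Lambda$ for its support, $\Gamma=\Omega\setminus\Lambda$ and $B=\mathcal P_\Omega[X_0+E_0]$.

- **[Convex model]** Given positive weights with $\sum_iw_i=1$ and $\tau\ge0$, let
$$F(X)=\sum_{i=1}^Kw_i\|X_{(i)}\|_*+\frac\tau2\|X\|_F^2,\qquad \mathcal T=\sum_iw_i\mathcal T_i+\tau X_0\in\partial F(X_0).$$
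We study
$$\min_{X,E}\ F(X)+\kappa\|E\|_1\quad\text{s.t.}\quad\mathcal P_\Omega[X+E]=B,\qquad \kappa=\ell\sqrt{\frac n{pN}},\tag{2.1}$$
where $\ell>0$ is a tuning parameter. This is model (2.13) of [13], rescaled, with the quadratic term on $X$ only. The *completion case* is $\gamma=0$ and $\ell=\infty$. There we impose $E=0$ and read $\gamma\ell$ and $\gamma\ell^2$ as zero.

- **[Singleton model]** For completion, this model minimizes $\|X_{(k)}\|_*$ subject to $\mathcal P_\Omega X=B$, for one mode $k$.

### 2.1 The Threshold

Let $|M|_i=\sqrt{n/N}\max_a\|M_{i,a}\|$ be the largest root mean square of a mode-$i$ slice. Define
$$\|M\|_\diamond=\min\Big\{\max_i|M_i|_i:\ M=\sum_iw_iM_i\Big\}.$$
This norm is monotone in the absolute values of the entries, and it satisfies
$$N^{-1/2}\|M\|_F\le\|M\|_\diamond\le\max_i|M|_i\le\|M\|_\infty.$$
Put
$$\varphi(y)=\sqrt{(1-\gamma)y^2+\gamma\ell^2},\qquad y^0=-\frac{\gamma\ell}{1-\gamma}\,m .$$

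**Definition 2.1.** A tensor $y$ is *admissible* if $\|y\|_\infty\le\ell$ and $\|\varphi(y)\|_\diamond\le1$. Let $\mathcal K$ be the convex set $\{y-y^0:\ y\text{ admissible}\}$, with gauge $\|z\|_{\mathcal K}=\inf\{t>0:z\in t\mathcal K\}$. The *threshold* and the *effective sampling rate* are
$$\alpha^*=\min_{G\in\partial F(X_0)}\big\|\sqrt N\,G\big\|_{\mathcal K}^2,\qquad\alpha=np(1-\gamma)^2 .$$

In the completion case $\|\cdot\|_{\mathcal K}=\|\cdot\|_\diamond$. Taking subdifferentials then shows that $np\ge\alpha^*$ if and only if $X_0$ minimizes
$$F(X)+\sqrt p\,\sum_iw_i\sum_a\|(X-X_0)_{i,a}\| .$$
For the purpose of exact recovery, random sampling will thus act like a deterministic group penalty on slices.

### 2.2 Main Result

**Theorem 2.2.** *For each $K\ge3$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $L=n^c$. Suppose that*
$$\nu\le L,\qquad \min_iw_i\ge1/L,\qquad\tau\|X_0\|_F\le L,\qquad1/L\le\alpha\le L.\tag{2.2}$$
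*Outside the completion case, suppose also that*
$$\ell\le L,\qquad\|y^0\|_\infty\le\ell-1/L,\qquad\|\varphi(y^0)\|_\infty\le1-1/L.\tag{2.3}$$

*(i) If $\alpha\ge(1+1/L)\alpha^*$, then $(X_0,E_0)$ is the unique minimizer of (2.1) with probability at least $1-1/L$.*

*(ii) If $\alpha\le(1-1/L)\alpha^*$, then $(X_0,E_0)$ is not a minimizer of (2.1) with probability at least $1-1/L$.*

Condition (2.3) says that the corruptions alone do not exhaust the constraints of Definition 2.1. For symmetric signs it reads $1/L\le\ell\le L$ and $\ell\sqrt\gamma\le1-1/L$, which allows $\gamma\to1$. For fixed signs it allows every constant $\gamma<1/2$, with $\ell=1$.

The next three corollaries evaluate $\alpha^*$. Their consequences for recovery hold under (2.2) and (2.3).

**Corollary 2.3.** *Consider the completion case.*

*(a) We have*
$$\sum_iw_i^2r_i\ \le\ \|\mathcal T\|_F^2\ \le\ \alpha^*\ \le\ \max_i\nu_i\big(1+\tau\|(X_0)_{(i)}\|\big)^2 .$$
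*In particular, if $\tau=0$, $\nu\le L/2$ and $\min_iw_i\ge1/L$, then $np\ge(1+1/L)\nu$ suffices for recovery.*

*(b) If $\tau=0$, then $\alpha^*\le\nu_k\big(1+\sum_{i\ne k}w_i\sqrt{r_i}/w_k\big)^2$ for every $k$.*

*(c) Let $X_0$ be a multiple of $u_1\otimes\cdots\otimes u_K$, where $u_i$ has $n/\mu_i$ nonzero entries of equal magnitude. Then*
$$\alpha^*=(1+\tau\|X_0\|_F)^2\Big(\sum_iw_i\mu_i^{-1/2}\Big)^{-2}.$$

Part (c) shows that the upper bound in (a) is attained and that the threshold depends on the basis. With equal weights, (a) shows that the *largest* rank sets a lower bound. This accounts for the deterioration observed in [13] as two of the ranks grow. By (b), small weights on those modes remove it.

**Corollary 2.4.** *Let $X_0$ have a standard Gaussian $r\times\cdots\times r$ core and independent Haar orthonormal factors. Consider the completion case with $\tau=0$ and equal weights, and fix $\epsilon\in(0,1)$. The following hold with probability tending to one.*

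*(a) For fixed $r$, SNN succeeds if $np\ge C(K,r)$. Every Singleton model fails if $np\le(K-1-\epsilon)\log n$.*

*(b) Let $r/\log n\to\infty$ and $r\le n^c/3$. Then SNN succeeds if $np\ge(1+\epsilon)r$ and fails if $np\le(1-\epsilon)r$. Every Singleton model fails if $np\le(2-\epsilon)r$.*

**Corollary 2.5.** *Let $\tau=0$ and assume (2.3).*

*(a) For symmetric signs, $\alpha^*\ge\|\mathcal T\|_F^2$. If moreover $\ell\le1$, then*
$$\alpha^*=\ell^{-2}N\min_{G\in\partial F(X_0)}\|G\|_\infty^2\ \le\ \ell^{-2}N\|\mathcal T\|_\infty^2 .$$

*(b) Let $\chi:[n]\to\{\pm1\}^r$ take every value equally often, and let $(X_0)_s=N^{-1/2}\sum_{k\le r}\prod_i\chi_k(s_i)$. For symmetric signs, $\alpha^*=r/\psi^2$, where*
$$\psi=\max\big\{\mathbb E[gf(g)]:\ |f|\le\ell,\ (1-\gamma)\mathbb Ef(g)^2+\gamma\ell^2\le1\big\}$$
*and $g$ is a sum of $r$ independent random signs divided by $\sqrt r$.*

*(c) Let $X_0$ have rank one and entries $\pm1$, and let $\ell\le1$. The threshold is $np(1-\gamma)^2\ell^2=1$ for symmetric signs. It is $np(1-2\gamma)^2\ell^2=1$ when every corruption has the sign opposite to $X_0$.*

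The mutual incoherence condition of [13] is a bound on $N\|\mathcal T\|_\infty^2$. Part (a) replaces it by a minimum over the whole subdifferential. For fully observed data, symmetric signs and $\ell=1-1/L$, part (c) puts the transition at $\gamma=1-(1+o(1))n^{-1/2}$.

## 3 Architecture of the Proof

For recovery, we sample a deterministic subgradient and divide the sampling noise among all $K$ modes. Each unfolding is very wide, so the spectral norm of its share is asymptotically its largest row norm. We also show that the noise and the mean can be placed in orthogonal blocks, so that their norms do not add. For failure, we average the random certificates to obtain a deterministic one.

### 3.1 Sampling Schemes and Model Randomness

We write $A\lesssim A'$ if $A\le L^CA'$ for a constant $C$ depending only on $K$. This absorbs numerical constants and powers of $\log n$. Finitely many such $C$ occur, and none depends on $c$. We choose $c$ last, so that each $L^C$ is at most $n^{1/100}$.

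Put $q=p(1-\gamma)$ and $\sigma=\sqrt{n/(pN)}$. Then
$$\kappa=\ell\sigma,\qquad\sigma q=\sqrt{\alpha/N},\qquad p\ge q\ge\alpha/n,\qquad\sigma\lesssim n/\sqrt N\le n^{-1/2}.$$
Let $\xi_s$ be the indicator of $\Gamma$, and let $\zeta_s=\operatorname{sgn}(E_0)_s$. The pairs $(\xi_s,\zeta_s)$ are independent, with $\mathbb E\xi_s=q$, $\mathbb E\zeta_s=p\gamma m_s$ and $\mathbb E\zeta_s^2=p\gamma$. By Chernoff's bound, with probability at least $1-1/n$,
$$\text{every fiber has at most }2pn+L\lesssim pn\text{ observed and }2qn+L\lesssim qn\text{ clean entries.}\tag{3.1}$$

We use two inequalities from [20] for independent symmetric $d\times d$ matrices with $\|A_k\|\le R$.

- *Chernoff.* If $A_k\succeq0$, $\|\sum\mathbb EA_k\|\le v$ and $0\le t\le1$, then $\mathbb P(\|\sum A_k\|>(1+t)v)\le de^{-t^2v/(3R)}$.
- *Bernstein.* If $\mathbb EA_k=0$ and $\|\sum\mathbb EA_k^2\|\le v$, then $\mathbb P(\|\sum A_k\|>t)\le2de^{-t^2/(2v+2Rt/3)}$.

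### 3.2 Supporting Lemmas

Let $P_i=U_iU_i^\top$ and $Q_i=I-P_i$ act on mode $i$. The columns of $V_i$ lie in the range of $\bigotimes_{j\ne i}P_j$, so the rows of $V_i$ have squared norm at most $(\nu/n)^{K-1}$. Define
$$T_i^\perp=\{M:\ U_i^\top M_{(i)}=0,\ M_{(i)}V_i=0\},$$
and let $T_i$ be its orthogonal complement. Let $T$ be the orthogonal sum of
$$T^0=\operatorname{range}(P_1\cdots P_K)\quad\text{and}\quad T^i=\{M:\ M_{(i)}=Q_iAV_i^\top\text{ for some }A\},\quad i=1,\dots,K.$$
Then $T\subset T_i$ for every $i$. As in [13, Lemma 3.1], $\mathcal T\in T^0$. Hence $\|\mathcal T\|_F\lesssim1$ and $\|\mathcal T\|_\infty\lesssim N^{-1/2}$.

Define a seminorm, vanishing on $T$, by
$$\|M\|_\sharp=\min\Big\{\max_i\|(W_i)_{(i)}\|:\ W_i\in T_i^\perp,\ M-\sum_iw_iW_i\in T\Big\}.$$
The formula for the subdifferential of the nuclear norm [21] gives
$$\partial F(X_0)=\{G:\ \mathcal P_TG=\mathcal T,\ \|G\|_\sharp\le1\}.$$
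In particular, if $\|H\|_\sharp\le1+t$ with $0\le t\le1$, then
$$(1-t)H+(1-t)(\mathcal T-\mathcal P_TH)+t\mathcal T\in\partial F(X_0).\tag{3.2}$$

**Lemma 3.1.** *We have $T=\bigcap_iT_i$. Moreover:*

*(a) $\|M\|_\sharp+\|\mathcal P_TM\|_F\lesssim\|M_{(j)}\|$ for every $M$ and every mode $j$.*

*(b) $|\langle e_s,\mathcal P_Te_u\rangle|\lesssim N^{-1}(1+n\,\#\{i:s_i=u_i\})$. Hence $\|\mathcal P_TM\|_\infty\lesssim\min\{\|M\|_\infty,\sqrt{n/N}\|M\|_F\}$.*

*(c) $\|\sqrt NZ\|_\diamond\lesssim\|Z\|_F$ for $Z\in T$.*

*Proof.* Write
$$M=P_1\cdots P_KM+\sum_iM^i,\qquad M^i=Q_iP_1\cdots P_{i-1}M.$$
Multiplying $M^i_{(i)}$ on the right by $V_iV_i^\top$ gives an element of $T^i$, and the rest of $M^i$ lies in $T_i^\perp$. Thus $T^\perp=\sum_iT_i^\perp$ and $\|M\|_\sharp\le L\|M\|_F$.

For (a), note that $\|\mathcal P_{T_j^\perp}M\|_\sharp\le\|M_{(j)}\|/w_j$. The mode-$j$ unfolding of $\mathcal P_{T_j}M$ has rank at most $2r_j$ and norm at most $2\|M_{(j)}\|$. So $\|\mathcal P_{T_j}M\|_F\lesssim\|M_{(j)}\|$, and (a) follows because $T\subset T_j$.

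For (b), the projections onto $T^0$ and $T^i$ are $\bigotimes_jP_j$ and $Q_i\otimes V_iV_i^\top$. The entries of $P_j$ are at most $\nu/n$ in absolute value, and those of $V_iV_i^\top$ are at most $(\nu/n)^{K-1}$. Sum over $u$ for the first consequence, and use $\|\mathcal P_Te_s\|_F^2\lesssim n/N$ for the second.

For (c), each of $T^0,\dots,T^K$ lies in the range of some $P_j$. On that range, $\|\sqrt NZ\|_\diamond\le|\sqrt NZ|_j/w_j\le\sqrt\nu\|Z\|_F/w_j$. □

The next lemma says that a subgradient cannot depend much on a sparse set of its entries. It is needed only in the completion case, where (2.1) places no bound on the entries of a certificate.

**Lemma 3.2.** *Let $G\in\partial F(X_0)$ satisfy $\|G\|_F\lesssim1$. There is a constant $C_1$ such that, whenever $|S|\le L^{-C_1}N$, some $G'\in\partial F(X_0)$ satisfies*
$$\|\sqrt NG'\|_\diamond\le\|\sqrt N\mathcal P_{S^c}G\|_\diamond+L^{-3},\qquad\|G'\|_\infty\lesssim\|\mathcal P_{S^c}G\|_\infty+N^{-1/2}.$$

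*Proof.* Let $\beta$ be a negative power of $L$, fixed at the end, and suppose that $|S|\le\beta^{2K}N$. The implied constants below do not depend on $\beta$. Delete every slice of $G$ whose squared norm exceeds $\|G\|_F^2/(\beta n)$. At most $\beta n$ indices are deleted in each mode. Call the remaining product set $I$.

Write $G=\mathcal T+\sum_iw_iW_i$ with $W_i\in T_i^\perp$ and $\|(W_i)_{(i)}\|\le1$. Then
$$(\mathcal P_IW_i)_{(i)}=D(W_i)_{(i)}D'$$
for coordinate projections $D$ and $D'$, so this matrix has norm at most one. The bounds on the rows of $U_i$ and $V_i$ give
$$\|U_i-DU_i\|_F+\|V_i-D'V_i\|_F\lesssim\sqrt\beta.$$
Since $W_i\in T_i^\perp$, it follows that $\|\mathcal P_{T_i}\mathcal P_IW_i\|_F\lesssim\sqrt\beta$. Also $\|\mathcal T-\mathcal P_I\mathcal T\|_F\lesssim\sqrt\beta$.

Next, partition $S$ into $S_1,\dots,S_K$ so that each mode-$i$ fiber contains at most $\beta^2n$ elements of $S_i$. To do this, put into $S_1$ the elements that lie in mode-1 fibers with at most $\beta^2n$ elements of $S$. The other mode-1 fibers form a subset of $[n]^{K-1}$ of density at most $\beta^{2(K-1)}$, and we continue by induction.

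By Cauchy–Schwarz, a matrix with at most $k$ nonzeros per column has squared norm at most $k$ times its largest squared row norm. Therefore
$$\|(\mathcal P_{I\cap S_i}G)_{(i)}\|^2\le\beta\|G\|_F^2.$$

Put $H=\mathcal P_{I\setminus S}G$. By these bounds and Lemma 3.1(a), there is $t\lesssim\sqrt\beta$ with
$$\|H\|_\sharp\le1+t,\qquad\|\mathcal T-\mathcal P_TH\|_F\le t.$$
Let $G'$ be given by (3.2). Since $|H|\le|\mathcal P_{S^c}G|$, Lemma 3.1(b) and (c) give the two claims once $\beta$ is a small enough power of $L$. □

### 3.3 Dual Certificates

Call $Y\in\partial F(X_0)$ a *certificate* if $Y=0$ outside $\Omega$, $Y=\kappa\zeta$ on $\Lambda$, and $|Y|\le\kappa$ on $\Gamma$.

**Lemma 3.3.** *The pair $(X_0,E_0)$ minimizes (2.1) if and only if a certificate exists. It is the unique minimizer if, in addition, $\|Y\|_\sharp<1$, $|Y|<\kappa$ on $\Gamma$, and $\mathcal P_\Gamma$ is injective on $T$.*

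*Proof.* Eliminating $E$ leaves the objective $F(X)+\kappa\|\mathcal P_\Omega[B-X]\|_1$, and the first claim is its optimality condition. Moving from $X_0$ to $X_0+\Delta$ increases the objective by at least
$$(1-\|Y\|_\sharp)\sum_iw_i\|(\mathcal P_{T_i^\perp}\Delta)_{(i)}\|_*+\sum_{s\in\Gamma}(\kappa-|Y_s|)|\Delta_s| .$$
In the completion case the last sum is replaced by the constraint $\mathcal P_\Gamma\Delta=0$. If the increase is zero, then $\Delta\in\bigcap_iT_i=T$ and $\mathcal P_\Gamma\Delta=0$. Hence $\Delta=0$. □

**Lemma 3.4.** *Let $0<\delta\le1/2$ satisfy $1/\delta\lesssim1$. Suppose that $y$ and $G=\sqrt{\alpha/N}(y-y^0)$ satisfy*
$$\|y\|_\infty\lesssim1,\quad\|y\|_\infty\le\ell-\delta,\quad\|\varphi(y)\|_\diamond\le1-\delta,\quad\mathcal P_TG=\mathcal T,\quad\|G\|_\sharp\le1-\delta.$$
*Then $(X_0,E_0)$ is the unique minimizer with probability at least $1-n^{-1/3}$.*

*Proof.* Put $Y=\sigma(\xi\circ y+\ell\zeta)$, omitting $\ell\zeta$ in the completion case. Then
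$$\mathbb EY=G,\qquad\mathbb EY_s^2=\frac nN\varphi(y_s)^2.$$
Let $\Xi=Y-G$.

**[Dividing the noise]** Write $\varphi(y)=\sum_iw_i\varphi_i$ with $|\varphi_i|_i\le1-\delta$. Taking absolute values and scaling down entrywise, we may assume that $\varphi_i\ge0$. Put
$$\Xi_i=(\varphi_i/\varphi(y))\circ\Xi,$$
with $0/0=1$. The multipliers lie in $[0,L]$, and $\Xi=\sum_iw_i\Xi_i$. The entries of $\Xi_i$ are independent and centered. Their variances are $\lesssim n/N$, and their absolute values are $\lesssim\sigma$. The variances in each mode-$i$ slice sum to at most $(1-\delta)^2$.

The columns $x$ of $(\Xi_i)_{(i)}$ are independent, and $\sum\mathbb Exx^\top$ is diagonal with norm at most $(1-\delta)^2$. A column whose fiber obeys (3.1) has
$$\|x\|^2\lesssim pn\sigma^2+n/N\lesssim1/n.$$
Apply the matrix Chernoff inequality with $t=\delta$, replacing the other columns by zero. With probability $1-O(1/n)$,
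$$\|(\Xi_i)_{(i)}\|\le1-\delta/2\quad\text{for all }i.\tag{3.3}$$

**[Separating the noise from the mean]** Let $P_i'$ project onto the span of $U_i$ and the left singular vectors of $G_{(i)}$ with singular values above $\eta$. Put
$$Q_i'=I-P_i',\qquad P'=P_1'\cdots P_K',\qquad\Pi_i=\bigotimes_{j\ne i}P_j'.$$
In the identity $G-P'G=\sum_iQ_i'P_1'\cdots P_{i-1}'G$, the $i$th term has mode-$i$ norm at most $\eta$. By Lemma 3.1(a), we can fix $\eta$ with $1/\eta\lesssim1$ so that
$$\|G-P'G\|_\sharp\le\delta/4.\tag{3.4}$$
Since $\|G\|_F\lesssim1$, each $P_i'$ has rank $\lesssim1$. These projections are deterministic.

Write $G=\mathcal T+\sum_iw_iW_i$ with $W_i\in T_i^\perp$ and $\|(W_i)_{(i)}\|\le1-\delta$. Define $\widetilde W_i$ by
$$(\widetilde W_i)_{(i)}=P_i'(W_i)_{(i)}\Pi_i+Q_i'(\Xi_i)_{(i)}(I-\Pi_i).$$
Since $P_i'U_i=U_i$ and $\Pi_iV_i=V_i$, we have $\widetilde W_i\in T_i^\perp$. The two terms have orthogonal row spaces and orthogonal column spaces. By (3.3), their sum has norm at most $1-\delta/2$. Moreover,
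$$Y=\mathcal T+\sum_iw_i\widetilde W_i+(G-P'G)+\sum_iw_i\big(P_i'\Xi_i+R_i\big),\qquad(R_i)_{(i)}=Q_i'(\Xi_i)_{(i)}\Pi_i.\tag{3.5}$$

The variance bound gives $\mathbb E\|R_i\|_F^2\lesssim n^2/N\le1/n$.

The term $P_i'\Xi_i$ need not be small in mode $i$, but it is small in any other mode $j$. Let $M=(P_i'\Xi_i)_{(j)}$. Its rows $M_a$ are independent. Each has the form $\Pi x$, where $\Pi$ is a projection of rank $\lesssim n^{K-2}$ and $x$ is a slice of $\Xi_i$. Thus $\mathbb E\|M_a\|^2\lesssim1/n$, and the covariance of $M_a$ has norm $\lesssim n/N$. It follows that $\mathbb E\langle M_a,M_b\rangle^2\lesssim1/N$ for $a\ne b$. Expanding the fourth moment and using $\Pi_{su}^2\le\Pi_{ss}\Pi_{uu}$ gives
$$\mathbb E\|M_a\|^4\le3\big(\mathbb E\|M_a\|^2\big)^2+\sum_s\Pi_{ss}^2\,\mathbb Ex_s^4\lesssim n^{-2}.$$
Therefore $\mathbb E\|M\|^4\le\mathbb E\|MM^\top\|_F^2\lesssim1/n$.

By Markov's inequality, all these $\|M\|$ and $\|R_i\|_F$ are at most $n^{-1/8}$, except with probability $\lesssim n^{-1/2}$. Now (3.4), (3.5) and Lemma 3.1(a) give
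$$\|Y\|_\sharp\le1-\delta/8.\tag{3.6}$$

**[Correcting the tangent component]** Let $Z_0=\mathcal P_T\Xi=\mathcal P_TY-\mathcal T$. By Lemma 3.1(b), each entry of $Z_0$ is a sum of independent centered terms of size $\lesssim\sigma n/N$, with total variance $\lesssim(n/N)^2$. Bernstein's inequality gives
$$\|Z_0\|_\infty\lesssim n/N\le(nN)^{-1/2}$$
with probability $1-O(1/n)$.

On $T$, consider the operator
$$\mathcal M=\mathcal P_T-q^{-1}\mathcal P_T\mathcal P_\Gamma\mathcal P_T=\sum_s(1-\xi_s/q)\,\mathcal P_Te_s\otimes\mathcal P_Te_s .$$
The matrix Bernstein inequality applies with $R,v\lesssim n/(Nq)\lesssim1/n$. It gives $\|\mathcal M\|\le n^{-1/3}$ with probability $1-O(1/n)$. In particular, $\mathcal P_\Gamma$ is injective on $T$.

By (3.1), each slice has $\lesssim qN/n$ clean entries. Lemma 3.1(b) therefore gives $\|\mathcal MZ_0\|_\infty\lesssim\|Z_0\|_\infty$. For $k\ge2$ it gives
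$$\|\mathcal M^kZ_0\|_\infty\lesssim\sqrt{n/N}\,n^{-k/3}\|Z_0\|_F\le n^{1/2-k/3}\|Z_0\|_\infty .$$
So $Z=\sum_{k\ge0}\mathcal M^kZ_0$ satisfies $\|Z\|_\infty\lesssim(nN)^{-1/2}$.

Put $Y_c=q^{-1}\mathcal P_\Gamma Z$. Then $\mathcal P_TY_c=Z_0$ and $\|Y_c\|_\infty\lesssim n^{-1/2}\sigma$. The norm of a matrix is at most its largest absolute entry times the geometric mean of the largest numbers of nonzeros in a row and in a column. Hence
$$\|(Y_c)_{(1)}\|\lesssim q^{-1}(nN)^{-1/2}\sqrt{(qN/n)(qn)}=n^{-1/2}.$$
By (3.6) and Lemma 3.1(a), the tensor $Y-Y_c$ meets all the conditions of Lemma 3.3. The exceptional probabilities sum to less than $n^{-1/3}$. □

**Proof of Theorem 2.2.** The function $\varphi$ is convex and 1-Lipschitz. So (2.3) implies $\|z\|_{\mathcal K}\le L\|z\|_\infty$, and this also holds in the completion case.

**[Proof of (i)]** Let $G^*$ attain $\alpha^*$. In the completion case $\|G^*\|_F^2\le\alpha^*\le L$. We then apply Lemma 3.2 to the set of entries exceeding $L^CN^{-1/2}$ in absolute value, with $C$ large, and replace $G^*$ by the result. In either case we obtain $G^*\in\partial F(X_0)$ with
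$$\|G^*\|_\infty\lesssim N^{-1/2},\qquad\|\sqrt{N/\alpha}\,G^*\|_{\mathcal K}\le1-\frac1{4L}.$$

Put $G=(1-t)G^*+t\mathcal T$, where $t$ is a small enough negative power of $L$. Then $\|G\|_\sharp\le1-t$ and $\|\sqrt{N/\alpha}\,G\|_{\mathcal K}\le1-1/(8L)$. Thus $y=y^0+\sqrt{N/\alpha}\,G$ is a convex combination of an admissible tensor and $y^0$, with weight $1/(8L)$ on $y^0$. By convexity and (2.3), Lemma 3.4 applies with $\delta=\min\{t,1/(8L^2)\}$.

**[Proof of (ii)]** Suppose that a certificate exists with probability greater than $1/L$. We show that $\alpha^*\le(1+O(L^{-2}))\alpha$, which contradicts the hypothesis.

Choose a certificate $Y$ for each outcome $(\xi,\zeta)$ that has one, and let $\mathbb E'$ denote expectation conditional on this event. By convexity, $G=\mathbb E'Y\in\partial F(X_0)$.

Write $Y=\mathcal T+\sum_iw_iW_i$ with $\|(W_i)_{(i)}\|\le1$. Every mode-$i$ slice of $W_i$ then has norm at most one. Define
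$$\rho=\sqrt{(N/n)\,\mathbb E'Y^2}$$
entrywise. Minkowski's inequality and $\|\mathcal T\|_\infty\lesssim N^{-1/2}$ give
$$\|\rho\|_\diamond\le1+L^Cn^{-1/2}.\tag{3.7}$$

Let $x_s$ be independent centered variables with variances at most $p$. Bessel's inequality, applied to the indicator of the conditioning event, gives
$$\sum_s(\mathbb E'x_s)^2\le Lp.\tag{3.8}$$
We apply this to the centered versions of $\xi_s$, $\zeta_s$ and $\zeta_s^2$. Write $q_s'=\mathbb E'\xi_s$.

*Finite $\ell$.* Put $y_s=\sigma^{-1}\mathbb E'[Y_s\mid\xi_s=1]$, or $y_s=0$ if $q_s'=0$. Then $\|y\|_\infty\le\ell$. By (3.8),
$$G=\sigma(q'\circ y+\ell\,\mathbb E'\zeta)=\sqrt{\alpha/N}(y-y^0)+J,\qquad\|J\|_F\lesssim\sigma\sqrt p=\sqrt{n/N}.$$
By Jensen's inequality, $\rho_s^2\ge\varphi(y_s)^2-h_s$, where
$$h_s=\frac{\ell^2}p\big(|q_s'-q|+|\mathbb E'\zeta_s^2-p\gamma|\big).$$
By (3.8), $\|h\|_F\lesssim\sqrt n$. So the mean of $h$ over any slice is $\lesssim n^{-1/2}$, and $\|\sqrt h\|_\diamond\lesssim n^{-1/4}$. With (3.7), this gives
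$$\|\varphi(y)\|_\diamond\le1+L^Cn^{-1/4}.$$
Mixing $y$ with $y^0$ and using (2.3) yields the same bound, with a larger $C$, for $\|y-y^0\|_{\mathcal K}$.

Now apply (3.2) to $H=G-J$, with $t\lesssim\|J\|_F$. The tangent error is $\mathcal T-\mathcal P_TH=\mathcal P_TJ$, and Lemma 3.1(b) gives
$$\|\mathcal P_TJ\|_\infty\lesssim n/N\le(nN)^{-1/2}.$$
The resulting subgradient $G'$ therefore has $\|\sqrt{N/\alpha}\,G'\|_{\mathcal K}\le1+L^Cn^{-1/4}$, as required.

*The completion case.* Here $Y_s$ vanishes unless $\xi_s=1$. By Cauchy–Schwarz,
$$\sqrt N|G_s|\le\sqrt{nq_s'}\,\rho_s.$$
Since $q_s'\le Lp$, (3.7) gives $\|G\|_F\lesssim1$. By (3.8), the set $S=\{s:q_s'>(1+L^{-2})p\}$ has $|S|\lesssim1/p\lesssim n$. Lemma 3.2 applies, and with (3.7) it gives
$$\sqrt{\alpha^*}\le(1+L^{-2})\sqrt\alpha+L^{-3}.$$
Since $\alpha\ge1/L$, the claim follows. □

### 3.4 Evaluating the Threshold

In the completion case, recovery is preserved when $\Omega$ grows. Success therefore extends to larger $p$, and failure to smaller $p$.

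**Proof of Corollary 2.3.** Every subgradient has $\|\sqrt NG\|_\diamond\ge\|G\|_F\ge\|\mathcal T\|_F$. The tensor $\mathcal T_i$ is obtained from $X_0$ by applying $U_i\Sigma_i^{-1}U_i^\top$ in mode $i$. These positive semidefinite operators commute, so $\langle\mathcal T_i,\mathcal T_j\rangle\ge0$ and $\langle\mathcal T_i,X_0\rangle\ge0$. This gives the lower bounds in (a).

If $M=P_iM$, then $|\sqrt NM|_i\le\sqrt{\nu_i}\|M_{(i)}\|$. The splitting $\mathcal T=\sum_iw_i(\mathcal T_i+\tau X_0)$ now gives the upper bound in (a). For (b), assign all of $\mathcal T$ to mode $k$ and use $\|\mathcal T_{(k)}\|\le w_k+\sum_{i\ne k}w_i\sqrt{r_i}$.

For (c), put $\widehat X=X_0/\|X_0\|_F$ and $b=1+\tau\|X_0\|_F$. Then $\mathcal T=b\widehat X$ and $|\sqrt N\widehat X|_i=\sqrt{\mu_i}$. Taking $M_i$ proportional to $\mu_i^{-1/2}\widehat X$ gives the upper bound. Conversely, pair any splitting $\sqrt NG=\sum_iw_iM_i$ of a subgradient with $\widehat X$. Applying Cauchy–Schwarz in each slice gives $b\le\sum_iw_i\mu_i^{-1/2}|M_i|_i$. □

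**Proof of Corollary 2.4.** Represent each factor as an orthonormalized Gaussian matrix. For $r=o(n)$, the numbers $d_{i,a}=n\|U_i^\top e_a\|^2$ are then independent $\chi_r^2$ variables up to a uniform factor $1+o(1)$. Their average over $a$ is exactly $r$.

(a) With probability tending to one, $\nu=O(\log n)$ and $n^{-1}\sum_ad_{j,a}^2=O(1)$ for each $j$. We have $N\mathcal T_s^2\le r\prod_id_{i,s_i}$. Assign each entry $s$ to a mode $i$ that minimizes $d_{i,s_i}$, and bound this factor by $d_{j,s_j}$ for one fixed $j\ne i$. Averaging over a mode-$i$ slice gives
$$\alpha^*\le K^2r^{K-1}\max_j\frac1n\sum_ad_{j,a}^2=O(1).$$
If $np\le(K-1-\epsilon)\log n$, then with probability tending to one some mode-$k$ fiber is unobserved. That fiber of $X_0$ is almost surely nonzero. Setting it to zero strictly decreases the Singleton objective.

(b) Since $r/\log n\to\infty$, concentration gives $\nu=(1+o(1))r$. All singular values of the $r\times r^{K-1}$ unfoldings of the core are $(1+o(1))r^{(K-1)/2}$. Hence
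$$\|\mathcal T\|_F\ge F(X_0)/\|X_0\|_F=(1-o(1))\sqrt r.$$
Corollary 2.3(a) gives $\alpha^*=(1+o(1))r$.

If Singleton succeeds in mode $k$, there is a matrix $Y$ supported on $\Omega$ with $\|Y\|\le1$ and $U_k^\top Y=V_k^\top$. Condition on $V_k$ and $\Omega$, after which $U_k$ is still Haar. With probability tending to one, every fiber has at most $(2-\epsilon/2)r$ samples.

Fix a column $x$ of $Y$ and the corresponding row $v$ of $V_k$. Rotate the columns $u_1,\dots,u_r$ of $U_k$ so that $v=\|v\|e_1$. Then $x$ lies in the space of vectors that are supported on the samples of its fiber and orthogonal to $u_2,\dots,u_r$. Almost surely this space has dimension at most $(1-\epsilon/2)r+1$.

Given $u_2,\dots,u_r$, the vector $u_1$ is uniform on the unit sphere of their orthogonal complement. Its projection onto that space therefore has squared norm at most $(1-\epsilon/4)r/n$, except with probability $e^{-\Omega(\epsilon^2r)}$. By a union bound,
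$$\|v\|^2=\langle u_1,x\rangle^2\le(1-\epsilon/4)\frac rn\|x\|^2$$
for all columns. Summing and using $\|Y\|_F^2\le n$ gives $r\le(1-\epsilon/4)r$, a contradiction. □

**Proof of Corollary 2.5.** An admissible $y$ satisfies $|y|\le\varphi(y)$, so $\|y\|_F^2\le N$. If $\ell\le1$, admissibility is just the condition $\|y\|_\infty\le\ell$. This proves (a).

For (c), every subgradient satisfies $\langle G,X_0\rangle=\sqrt N$. The maximum of $\langle y-y^0,X_0\rangle/N$ over admissible $y$ is $\ell$ for symmetric signs and $\ell(1-2\gamma)/(1-\gamma)$ for opposite signs. It is attained at $y=\ell X_0$, where $y-y^0$ is a multiple of $\mathcal T$. This gives both thresholds.

For (b), we have $\mathcal T=X_0$. Put $x=\chi(s_1)\circ\cdots\circ\chi(s_K)$, which is uniform on $\{\pm1\}^r$ as $s$ ranges over any slice. Then $\sqrt N(X_0)_s=\sqrt r\,g$ with $g=r^{-1/2}\sum_kx_k$. Suppose that $G=\sqrt{\alpha/N}\,y$ is a subgradient with $y$ admissible. Taking the conditional expectation of $y$ given $g$ shows that
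$$r=\langle G,X_0\rangle\le\sqrt{\alpha r}\,\psi.$$
So $\alpha^*\ge r/\psi^2$.

For the reverse inequality, the maximum defining $\psi$ is attained by a multiple of $g$ clipped to $[-\ell,\ell]$, or by $\ell\operatorname{sgn}g$. This maximizer $f$ is odd and nondecreasing, and $y=f(g)$ is admissible. Expand
$$f(g)=\sum_{A\subset[r]}\widehat f(A)\prod_{k\in A}x_k.$$
Symmetry gives $\widehat f(\{k\})=\psi/\sqrt r$, and oddness gives $\widehat f(\emptyset)=0$. Monotonicity gives $|\widehat f(A)|\le\widehat f(\{k\})$ for $k\in A$. The tensors $N^{-1/2}\prod_{k\in A}x_k$ have rank one, and their factors are orthonormal in every mode. For $\alpha=r/\psi^2$ we thus have
$$\sqrt{\alpha/N}\,y=X_0+W,$$
where $W\in T_i^\perp$ and $\|W_{(i)}\|\le1$ for all $i$. This is a subgradient, so $\alpha^*\le r/\psi^2$. □

## 4 Discussions

The proof locates the advantage of SNN. Singleton must cancel the sampling noise exactly on $T_k$, which places $r_k$ linear constraints on every fiber. SNN must cancel it only on the much smaller space $T=\bigcap_iT_i$. The remaining noise in $T_k$ is nearly invisible in the other modes, which absorb it. Even weights as small as $n^{-c}$ are enough for this.

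Theorem 2.2 has several limits. We treat cubic tensors and independent corruptions, and we have not optimized the exponent $c$. For Singleton we prove lower bounds only. Some restriction on rank and incoherence is needed. If one mode has rank one and the tensor is otherwise generic, an unobserved fiber cannot be recovered at all, and the logarithm returns. It would be interesting to find the largest range in which Definition 2.1 gives the threshold, and to describe the minimizer of (2.1) below it.
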